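# Sublinearly Many Determinants Make Fermionic Networks Universal

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural wave functions for $N$ fermions in $\mathbb R^d$ add up several antisymmetric terms, usually determinants of permutation-equivariant features. It is known that $dN+1$ determinants with continuous entries represent every continuous antisymmetric function, and it has been open whether linear growth is necessary. In this paper, we prove that it is not: in every fixed dimension, $o(N)$ determinants suffice for exact representation. We first explain why earlier constructions stop at linear size. Exchanging two particles negates their relative position, and pair-product layers pass this negation on to one of their factors. This forces $\Omega(N)$ terms in three dimensions. Nested negations also show that no fixed number of Pfaffians is universal. We then show that determinants can cancel such sign changes against each other, which removes the linear barrier.

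## 1 Introduction

A fermionic wave function changes its sign when two particles are exchanged. The *FermiNet* of Pfau et al. [2] enforces this with *generalized Slater determinants*. An equivariant network computes one matrix row per particle, and the output is a sum of $K$ determinants. One determinant is enough if its entries may be discontinuous [2, 3], but networks compute continuous functions.

For continuous entries, Ye et al. [4] proved that $K=dN+1$ suffices and asked whether so many are needed. For $d\ge3$, this is still the bound used by Fu [5] and listed by Carleo and Rossi [6]. We answer the question by proving $K=o(N)$.

Our starting point is an argument of Peer et al. [1] about capsule networks. They follow a negated input through a routing algorithm and find that every intermediate quantity is preserved or negated, whatever the weights are. This rules out universality. Fermionic networks contain many such negations, because replacing $u$ by $-u$ exchanges two particles at $a+u$ and $a-u$. Independent negations force zeros that no choice of weights can remove.

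A determinant has a way around some of these zeros. An odd real function of $u\in S^1$ must vanish somewhere. The two odd rows $(u_1,u_2)$ and $(-u_2,u_1)$, however, have determinant one. More generally, the twisting caused by particle exchanges has finite order. We turn this fact into a bound on the number of determinants.

The contributions of this paper are:

- We prove that $o(N)$ determinants with continuous entries represent every continuous antisymmetric function exactly (Theorem 3).
- We prove that pair products, which include the constructions of [4, 5], need $\Omega(N)$ terms for $d\ge3$ (Theorem 1).
- We prove that no fixed number of Pfaffians is universal for $d\ge3$ (Theorem 2).

The bound $o(N)$ is an existence result. We obtain an explicit rate only in the plane.

Section 2 reviews related work. Section 3 proves the two limitations, and Section 4 proves the sublinear bound. Section 5 gives the consequences for networks, and Section 6 concludes.

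## 2 Related Work

Hutter [3] proved that one continuous determinant suffices for $d=1$ and raised the question for $d>1$. Han et al. [7] approximated antisymmetric functions with a number of Vandermonde terms that grows with the accuracy. Pang et al. [8] studied products of pair functions, and Chen and Lu [9] composed polynomially many antisymmetric features with an odd function. Later, Ye et al. [4] reached $dN+1$ terms by projecting the particles onto lines. Fu [5] built the *Fermi Sets* architecture on these terms and showed that two complex determinants suffice in the plane. Carleo and Rossi [6] showed that at most two complex determinants suffice in the Sobolev norms $H^1$ and $H^2$ for $d\le3$. Their result gives neither exact nor uniform representation. Gao and Günnemann [10] replaced determinants by Pfaffians.

We use several ideas from elsewhere. Theorem 1 is close to the lower bound for weighted frames of Dym et al. [11]. Bounding covers by cup products and joins goes back to Schwarz [12], and the nested configurations of Section 3.3 appear in work of Hung [13]. The upper bound rests on the order computation of Cohen et al. [14], the nilpotence theorem [15, 16] and the stable Euler class [17]. Lemma 7 is a form of the ghost lemma [18], and Lemma 8 is modelled on the unipotence arguments of Mathew et al. [19]. Lemma 13 combines Arnold's codimension count [20] with Singhof's covers by missing eigenvalues [21].

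## 3 Limitation of antisymmetric layers

In this section, we prove that pair products and Pfaffians have zeros that are forced by negations. The proofs only use continuity and equivariance, so they hold for every backbone network.

### 3.1 Notation

A configuration is $X=(x_1,\dots,x_N)\in(\mathbb R^d)^N$, with $N\ge2$. We identify $\sigma\in S_N$ with its permutation matrix. A function $\psi$ is *antisymmetric* if $\psi(\sigma X)=\operatorname{sgn}(\sigma)\psi(X)$. All functions are continuous and may be real or complex. We consider three kinds of terms, where $g$ is symmetric.

- A *determinant* is $\det\Phi(X)$ for an $N\times N$ matrix with $\Phi(\sigma X)=\sigma\Phi(X)$. Equivalently, $\Phi_{ji}=\phi_i(x_j\mid x_{\ne j})$ with $\phi_i$ symmetric in $x_{\neq j}$.
- A *pair product* is $g(X)\prod_{i<j}f_{ij}(X)$ for a skew matrix with $f(\sigma X)=\sigma f(X)\sigma^\top$.
- A *Pfaffian* is $g(X)\operatorname{Pf}A(X)$ for a skew matrix of even size $N+h$ with $A(\sigma X)=(\sigma\oplus1_h)A(X)(\sigma\oplus1_h)^\top$. Any number $h\ge0$ of hidden indices is allowed.

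Taking $h=N$ and off-diagonal blocks $\Phi$ and $-\Phi^\top$ shows that every determinant is a Pfaffian.

Let $F_N$ be the space of configurations with distinct points, and let $B_N=F_N/S_N$. The *permutation bundle* is
$$E=(F_N\times\mathbb R^N)/S_N\longrightarrow B_N .$$
Its sections are the equivariant columns, and the sections of $\det E$ are the antisymmetric functions on $F_N$. In this section, cohomology has coefficients in $\mathbb F_2$, and $w_i$ denotes a Stiefel–Whitney class.

**Lemma 1.** *Let $T\subset B_N$ be compact, with $E|_T$ orientable. There is a real antisymmetric $\psi$ on $(\mathbb R^d)^N$ with $|\psi|\le1$ everywhere and $|\psi|=1$ over $T$.*

*Proof.* An orientation is an antisymmetric function with values $\pm1$ on the compact preimage of $T$. Extend it by Tietze's theorem with values in $[-1,1]$, and take its signed average over $S_N$. ∎

A model that vanishes somewhere over $T$ therefore has uniform error at least $1$ on a compact set. It does no better than the zero function.

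### 3.2 Pair products

Let $d\ge2$ and $m=\lfloor N/4\rfloor\ge1$. For $u=(u_1,\dots,u_m)\in(S^{d-1})^m$, define $X(u)$ by placing particles $4b-3,\dots,4b$ at
$$a_b+u_b,\quad a_b-u_b,\quad a_b'+u_b,\quad a_b'-u_b .$$
The centres and the remaining particles are fixed, at mutual distances at least $3$.

**Lemma 2.** *For every pair product, $h_b(u)=f_{4b-3,4b-2}(X(u))$ is negated when $u_b$ is negated. It is unchanged when another $u_c$ is negated.*

*Proof.* Let $u^-$ arise by negating $u_b$, and let $\sigma$ exchange both pairs of block $b$. Then
$$\begin{aligned}
h_b(u^-)&=f_{4b-3,4b-2}(\sigma X(u))&&\text{Definition of }X\\
&=f_{4b-2,4b-3}(X(u))&&\text{Equivariance}\\
&=-h_b(u)&&\text{Skew symmetry.}
\end{aligned}$$
Negating $u_c$ with $c\ne b$ induces a permutation that fixes both indices. ∎

**Lemma 3.** *Let $H_1,\dots,H_m:(S^{d-1})^m\to\mathbb R^{d-1}$ be such that $H_b$ is odd in $u_b$ and even in the other arguments. Then these maps have a common zero.*

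*Proof.* They form a section of $\bigoplus_bL_b^{\oplus(d-1)}$ over $(\mathbb{RP}^{d-1})^m$, where $L_b$ is the tautological line bundle of factor $b$. The top class of this bundle is $\prod_bw_1(L_b)^{d-1}\ne0$. ∎

**Theorem 1.** *There is an antisymmetric $\psi$ with $\sup|\psi|=1$ whose uniform approximation with error below $1$ requires more than $(d-1)\lfloor N/4\rfloor$ real pair products, or more than $\lfloor (d-1)/2\rfloor\lfloor N/4\rfloor$ complex ones.*

*Proof.* The configurations $X(u)$ form a copy $T$ of $(\mathbb{RP}^{d-1})^m$ in $B_N$. Every negation is an even permutation, so $E|_T$ is orientable. Take $\psi$ from Lemma 1.

Suppose that there are no more terms than stated. Assign at most $d-1$ real terms, or $\lfloor(d-1)/2\rfloor$ complex terms, to each block $b$. Collect the real coordinates of their functions $h_b$ into $H_b$, and pad with zeros. By Lemmas 2 and 3, there is a $u$ at which every term has a vanishing factor. ∎

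### 3.3 Pfaffians

Let $d\ge3$. For a real bundle $V$, let $s_n(V)$ be the $n$-th power sum of its Stiefel–Whitney roots, with $s_0(V)=\operatorname{rank}V$. These classes are additive in $V$.

**Lemma 4.** *If a Pfaffian has no zero over an open set $U\subset B_N$, then $s_n(E)^2$ vanishes on $U$ for all odd $n$.*

*Proof.* The matrix $A$ is a nondegenerate skew form on $(E\otimes\mathbb C)\oplus\mathbb C^h$ over $U$. The structure group reduces to a symplectic group, so the odd Chern classes vanish. Modulo $2$ we have $c_i(E\otimes\mathbb C)=w_i(E)^2$. For odd $n$, every monomial of $s_n$ contains some $w_i$ with odd $i$. ∎

We now nest the negations. A tree of depth $0$ is one particle at the origin of $\mathbb R^3$. A tree of depth $j+1$ is
$$(u+Y/3)\cup(-u+Y'/3),$$
where $u\in S^2$ and $Y,Y'$ are trees of depth $j$. All points have norm below $3/2$, so the two halves are disjoint. Negating $u$ and exchanging $Y,Y'$ preserves the unordered configuration. Trees are therefore parametrized by the closed connected manifolds
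$$M_0=\text{point},\qquad M_{j+1}=S^2\times_{\mathbb Z/2}(M_j\times M_j).$$
With $n_j=2^j-1$, we have $\dim M_j=2n_j$. Let $E_j$ be the permutation bundle of rank $2^j$ on $M_j$.

We recall the cohomology of $D_2M=S^\infty\times_{\mathbb Z/2}(M\times M)$ [22]. Let $t$ be the class of the double cover. Let $\mathcal T$ be the ideal of transfers from $M\times M$, and let $\mathcal P:H^n(M)\to H^{2n}(D_2M)$ be the external square. Modulo $\mathcal T$, the map $\mathcal P$ is a ring homomorphism, and it sends a basis of $H^*(M)$ to an $\mathbb F_2[t]$-basis of the quotient. A bundle $V$ on $M$ induces a bundle $D_2V$ of twice the rank. For a line bundle $L$ with class $y$,
$$w_1(D_2L)=t+\operatorname{tr}(y\times1),\qquad w_2(D_2L)=\mathcal P(y).\tag{1}$$
The bundle $E_{j+1}$ is the restriction of $D_2E_j$ to $M_{j+1}$, where $t^3=0$.

**Lemma 5.** *For all $j$, we have $s_{n_j}(E_j)^2\ne0$ and $w_1(E_j)^4=0$.*

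*Proof.* We use induction on the depth.

*Base case (BC):* $s_0(E_0)=1$ and $w_1(E_0)=0$.

*Inductive hypothesis (IH):* Both statements hold for $E_j$. Write $n=n_j$.

*Inductive step (IS):* There are integers $\gamma_i$, with $\gamma_n=\pm(2n+1)$, such that
$$y_1^{2n+1}+y_2^{2n+1}=\sum_{i=0}^n\gamma_i(y_1+y_2)^{2n+1-2i}(y_1y_2)^i .$$
By the description above, pulling back to a flag bundle is injective on $H^*(D_2M_j)/\mathcal T$. The splitting principle and (1) therefore give
$$s_{2n+1}(D_2E_j)\equiv t\,\mathcal P(s_n(E_j))\pmod{t^3,\ \mathcal T}.$$
The ideal $\mathcal T$ is zero in degree $4n+2$, since $\dim(M_j\times M_j)=4n$. Squaring and restricting gives
$$s_{2n+1}(E_{j+1})^2=t^2\,\mathcal P\big(s_n(E_j)^2\big).$$
By the IH, $s_n(E_j)^2$ is Poincaré dual to a point $z$. Its external square is dual to $\mathbb{RP}^2\times\{(z,z)\}$, on which $t^2\neq0$. This proves the first statement.

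For the second, $w_1(E_{j+1})=2^jt+\operatorname{tr}(w_1(E_j)\times1)$. On classes of degree one, the fourth power is $Sq^2Sq^1$, which commutes with transfers. The IH and $t^3=0$ finish the proof. ∎

**Lemma 6.** *Let $J\ge2$ and $N\ge2^{J+3}$. There is a compact manifold $T\subset B_N$ on which $E$ is orientable and $\prod_{j=2}^Js_{n_j}(E)^2\ne0$.*

*Proof.* Place trees of depths $1,1,2,\dots,J$ in disjoint balls. They use $2^{J+1}$ particles and are parametrized by $M=M_1\times M_1\times M_2\times\dots\times M_J$. Let $V$ be their permutation bundle, and put
$$w=w_1(V),\qquad \zeta=\prod_{j=2}^Js_{n_j}(V)^2 .$$

For dimension reasons, $s_{n_j}^2$ vanishes on $M_i$ when $i<j$. Expanding $\zeta$ from $j=J$ downwards, Lemma 5 shows that $\zeta$ is the product of the top classes of $M_2,\dots,M_J$. Let $a,b$ be the generators of the two copies of $M_1=\mathbb{RP}^2$. Then
$$w^3\zeta=(a^2b+ab^2)\zeta\ne0,\qquad w^4=0 .$$
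Hence $\zeta$ is not a multiple of $w$. By the Gysin sequence, it stays nonzero on the double cover $T\to M$ classified by $w$. On this cover, $V$ is orientable.

It remains to embed $T$ in $B_N$. Give each unused particle its own ball. Their positions provide $3(N-2^{J+1})>2\dim T$ coordinates, so by Whitney's theorem they can record an embedding of $T$. Together with the trees, this embeds $T$ in $B_N$, and $E|_T$ is the pullback of $V$ plus a trivial bundle. ∎

**Theorem 2.** *Let $d\ge3$ and $N\ge32$. There is an antisymmetric $\psi$ with $\sup|\psi|=1$ whose uniform approximation with error below $1$ requires at least $\lfloor\log_2N\rfloor-3$ real or complex Pfaffians.*

*Proof.* Put $J=\lfloor\log_2N\rfloor-3$, and take $T$ and $\psi$ from Lemmas 6 and 1. If $J-1$ Pfaffians achieve error below $1$, their nonvanishing sets cover $T$. By Lemma 4, each of the $J-1$ classes $s_{n_j}(E)^2$ vanishes on each of these sets. Their cup product then vanishes on $T$, which contradicts Lemma 6. ∎

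## 4 Removing the linear barrier with determinants

A pair product is nonzero only where each of its factors is nonzero. A determinant only needs a frame of the whole bundle $E$. In this section, we cover $B_N$ by $o(N)$ open sets that carry such frames.

### 4.1 Setup

For a complex bundle $\xi$ on $Z$, let $\kappa(\xi)$ be the least number of open sets that cover $Z$ and on each of which $\xi$ is stably trivial. We call $\xi$ *$q$-torsion* if $\xi^{\oplus q}$ is stably trivial. Let $f_q(D)$ be the largest $\kappa(\xi)$ among $q$-torsion bundles of any rank on finite complexes of dimension at most $D$. Grouping barycentric stars by dimension gives $f_q(D)\le D+1$. Our first goal is $f_q(D)=o(D)$.

We work with local systems of spectra on $Z$, with fibrewise smash product $\otimes$ and unit $\mathbf1$. A spectrum is *$m$-connective* if $\pi_i=0$ for $i<m$. Let $Z$ be finite with $\dim Z\le D$. If the fibres of $V$ are $m$-connective, then its section spectrum $\Gamma(V)$ is $(m-D)$-connective. Also, $\Gamma$ commutes with smashing with a constant spectrum.

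For a map $g:Y\to Z$, let $[Y]$ be the system whose fibres are $\Sigma^\infty_+$ of the homotopy fibres of $g$. The *stable Euler class* $e_Y$ is defined by the cofibre sequence
$$[Y]\longrightarrow\mathbf1\xrightarrow{\ e_Y\ }Q_Y .$$
The $\ell$-fold fibrewise join has Euler class $e_Y^\ell$, the $\ell$-th tensor power.

We say that $e:\mathbf1\to Q$ *kills* $V$ if $e\otimes V:V\to Q\otimes V$ is null. The projection formula $[Y]\otimes V\simeq g_!g^*V$ gives
$$g^*e\text{ kills }g^*V\quad\Longrightarrow\quad e\text{ kills }[Y]\otimes V.\tag{2}$$
The diagonal splits $g^*[Y]\to\mathbf 1$, so $e_Y$ kills $[Y]$.

Let $MU$ be complex cobordism, and let $I$ be the fibre of the unit $\mathbb S\to MU$. A class in $\pi_kW$ has *filtration at least $s$* if it lifts to $\pi_k(I^{\otimes s}\otimes W)$. Besides standard algebraic topology, we use the following published results.

- **(A)** [23] $B_N$ is homotopy equivalent to a finite complex of dimension $(d-1)(N-1)$.
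- **(B)** [14] The stable order of $E$ divides $2^{\rho(d-1)+1}\prod_{3\le p\le N}p^{\lfloor(d-1)/2\rfloor}$, where $p$ runs over primes. Here $\rho(k)$ counts the integers in $[1,k]$ congruent to $0,1,2,4$ modulo $8$. In particular, every prime occurs with exponent at most $d$.
- **(C)** [17, Corollary 3.4] A fibration with $r$-connected fibres over a complex of dimension at most $2r+1$ has a section if its stable Euler class is zero.
- **(D)** Let $W$ be a connective $p$-local spectrum and $\varepsilon>0$. For large $k$, every class in $\pi_kW$ of filtration at least $\varepsilon k$ is zero. This is the Hopkins–Smith form of the nilpotence theorem [15]; see [16, Theorem 3.30].

### 4.2 Bundles of finite order

We say that $W$ is *built from $G$ in $h$ steps* if it is a retract of an object filtered by $h$ layers of the form $G\otimes V$. We need two examples.

First, let $G\to\mathbf1\xrightarrow{\beta}C$ be a cofibre sequence with $\beta^h=0$. Then $\mathbf1$ is built from $G$ in $h$ steps. Indeed, it is a retract of the fibre of $\beta^h$, whose layers are $G\otimes C^{\otimes i}$ for $0\le i<h$. Second, $\mathbb S/I^{\otimes s}$ is built from $MU$ in $s$ steps.

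**Lemma 7.** *Let $W_j$ be built from $G_j$ in $h_j$ steps, for $j=1,\dots,m$. If $e$ kills $\bigotimes_jG_j$, then $e^{1+\sum_j(h_j-1)}$ kills $\bigotimes_jW_j$. The same holds for systems of $MU$-modules.*

*Proof.* Let $W'\to W\to W''$ be a cofibre sequence in which $e^a$ kills $W'$ and $e^b$ kills $W''$. The map $e^b\otimes W$ lifts to $Q^{\otimes b}\otimes W'$. It therefore becomes null after applying $e^a$, so $e^{a+b}$ kills $W$.

The tensor product of the given filtrations has $1+\sum_j(h_j-1)$ layers. Each has the form $(\bigotimes_jG_j)\otimes V$ and is killed by $e$. Apply the first paragraph repeatedly and pass to the retract. ∎

**Lemma 8.** *For all $q,r\ge1$ there is a number $H(q,r)$ with the following property. Let $\xi$ be $q$-torsion on a finite complex $A$ of dimension at most $n$, with unitary frame bundle $P$. Then $e_P^k$ kills $MU$ for*
$$k=H(q,r)+\lfloor n/(2r+2)\rfloor .$$

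*Proof.* We work in systems of $MU$-modules. Let $\nu$ be the rank of $\xi$. Let $G_i$ be the fibre of the Conner–Floyd Chern class $c_i:\mathbf1\to\Sigma^{2i}\mathbf1$. We first show that
$$G_1\otimes\dots\otimes G_\nu\simeq MU\otimes[P].\tag{3}$$

It suffices to prove this over $BU(\nu)$, where $P$ is contractible. Let $R$ be the algebra of fibrewise $MU$-cochains on $P$. It is the dual of $MU\otimes[P]$. Since $c_i$ vanishes on $P$, the unit of $R$ extends over the dual $G_i^\vee=\operatorname{cofib}(c_i:\Sigma^{-2i}\mathbf1\to\mathbf1)$. Multiplication gives a map $\bigotimes_iG_i^\vee\to R$.

On a fibre, $G_i^\vee=MU\oplus\Sigma^{1-2i}MU$. Up to sign, the second generator maps to the cohomology suspension $y_i\in MU^{2i-1}(U(\nu))$ of $c_i$. In integral cohomology, the $y_i$ are the exterior generators of $H^*(U(\nu))$. Their squarefree monomials are therefore a basis of $MU^*(U(\nu))$ over $MU^*$. The map is a fibrewise equivalence, and dualizing proves (3). In particular, $e_P$ kills $\bigotimes_iG_i$.

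Next we treat the indices $i\le r$. Put $c(z)=1+\sum_ic_iz^i$. Since $\xi$ is $q$-torsion, $c(z)^q=1$. Consider the quotient of $\mathbb Z[c_1,c_2,\dots]$ by the coefficients of $c(z)^q-1$. Modulo any prime ideal, $c(z)$ is a root of unity in a power series ring over a domain, so it is constant. Thus $c_i$ lies in every prime ideal. It follows that $c_i^{h_i}=0$ for some $h_i$ that depends only on $q$ and $i$. Hence $\mathbf1$ is built from $G_i$ in $h_i$ steps.

Finally, let $G'=\bigotimes_{i>r}G_i$. On a fibre, $G_i=MU\oplus\Sigma^{2i-1}MU$, so the cofibre $C$ of $G'\to\mathbf1$ is $(2r+2)$-connective. Every map $\mathbf1\to C^{\otimes h}$ is null when $h(2r+2)>n$. Hence $\mathbf1$ is built from $G'$ in $\lfloor n/(2r+2)\rfloor+1$ steps.

Lemma 7 gives the claim with $H(q,r)=1+\sum_{i\le r}(h_i-1)$. If $\nu\le r$, the missing factors are omitted. ∎

To pass from $MU$ to the sphere spectrum, we need (D) uniformly in the spectrum and the prime.

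**Lemma 9.** *For every $\varepsilon>0$ there is a $k_0$ with the following property. If $k\ge k_0$ and $W$ is any connective spectrum, every class in $\pi_kW$ of filtration at least $\varepsilon k$ is zero.*

*Proof.* Suppose that counterexamples $\alpha_k\in\pi_kW_k$ exist for infinitely many $k$. Each survives localization at some prime $p$. At that prime, $I\to\mathbb S$ factors through the fibre of the Brown–Peterson unit $\mathbb S_{(p)}\to BP$, which is $(2p-3)$-connective. Therefore $(2p-3)\varepsilon k\le k$, which bounds $p$.

So one prime occurs infinitely often. The direct sum of the corresponding spectra $(W_k)_{(p)}$ contradicts (D). ∎

**Lemma 10.** *Fix $q$ and $\varepsilon>0$. For all large $D$, the frame bundle $P$ of every $q$-torsion bundle on a finite complex $Z$ with $\dim Z\le D$ satisfies $e_P^\ell=0$ whenever $\ell\ge\varepsilon D$.*

*Proof.* Choose first $r$ and then $n\ge1$ so large that the number $k$ of Lemma 8 satisfies $k/(n+1)\le\varepsilon/3$. Let $A$ be the $n$-skeleton of $Z$. By Lemma 8 and (2), $e_P^k$ kills $[A]\otimes MU$.

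Put $m=\lfloor D/(n+1)\rfloor$ and $s=m+1$. The homotopy fibres of $A\to Z$ are $(n-1)$-connected, so $Q_A$ is $(n+1)$-connective. Thus $e_A^{m+1}=0$, and $\mathbf1$ is built from $[A]$ in $m+1$ steps. By Lemma 7, $e_P^{k(m+s)}$ kills $\mathbb S/I^{\otimes s}$.

Regard $e_P^{k(m+s)}$ as a class in $\pi_0W$, where $W=\Gamma(Q_P^{\otimes k(m+s)})$. Its image in $\pi_0(W\otimes\mathbb S/I^{\otimes s})$ is zero, so it has filtration at least $s>D/(n+1)$. The spectrum $\Sigma^DW$ is connective. By Lemma 9, the class vanishes once $D$ exceeds a threshold that depends only on $n$. Finally, $k(m+s)\le\frac23\varepsilon D+k\le\varepsilon D$ for large $D$. ∎

The joins in Lemma 10 are not connected enough to apply (C) directly. We therefore add cells to $P$, which lets us compare $f_q$ at two scales.

**Lemma 11.** *For every $q$, we have $f_q(D)=o(D)$.*

*Proof.* Fix $n\ge1$. Let $\xi$ be $q$-torsion on $Z$, where $\dim Z\le D$. Replace the frame bundle $P\to Z$ by a homotopy equivalent cellular map. Let $Y$ be the double mapping cylinder of
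$$Z^{(n)}\longleftarrow P^{(n)}\longrightarrow P,$$
and let $g:Y\to Z$ be the induced map. It has three properties.

1. Up to homotopy, $Y$ arises from $Z^{(n)}$ by attaching cells of dimension above $n$. Hence the homotopy fibres of $g$ are $(n-1)$-connected.
2. Two open sets cover $Y$ and deform onto $Z^{(n)}$ and $P$. Since $\xi$ is trivial on $P$, we have $\kappa(g^*\xi)\le f_q(n)+1$.
3. The map $P\to Z$ factors through $g$, so $e_Y$ factors through $e_P$.

Let $\ell=\lceil2D/(3n)\rceil$. For large $D$, Lemma 10 and property 3 give $e_Y^\ell=0$. Replace $g$ by a fibration. By property 1, its $\ell$-fold fibrewise join has $(\ell(n+1)-2)$-connected fibres. For $D\ge9$,
$$2\big(\ell(n+1)-2\big)+1\ge\tfrac43D-3\ge D,$$
so (C) provides a section of this join.

The sets on which the $\ell$ join coordinates are positive form an open cover of $Z$. On each of them, the inclusion lifts to $Y$ up to homotopy. Pulling back the cover of property 2 yields
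$$f_q(D)\le\lceil2D/(3n)\rceil\,\big(f_q(n)+1\big)$$
for all large $D$.

Put $\alpha=\limsup_Df_q(D)/D\le1$. We have shown that $\alpha\le\frac23(f_q(n)+1)/n$ for every $n$. Letting $n\to\infty$ gives $\alpha\le\frac23\alpha$, and therefore $\alpha=0$. ∎

### 4.3 The permutation bundle

Lemma 11 does not yet apply to $E$. Its order grows with $N$, and we want real frames. We handle both points on sets of bounded dimension.

**Lemma 12.** *Let $U_1,\dots,U_k$ be an open cover of a finite simplicial complex $Z$ with $\dim Z\le D$, and let $n\ge0$. Then $Z$ has a cover by $k+\lfloor D/(n+1)\rfloor$ open sets, each homotopy equivalent to a finite complex of dimension at most $n$. Every component of each of these sets lies in some $U_i$.*

*Proof.* Subdivide until the open star of every vertex $v$ lies in some $U_{\lambda(v)}$. For a simplex $\tau$, put
$$\lambda(\tau)=\max_{v\in\tau}\lambda(v),\qquad \operatorname{col}(\tau)=\lambda(\tau)+\lfloor\dim\tau/(n+1)\rfloor .$$
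Both summands are nondecreasing under inclusion. Hence nested simplices of equal colour agree in both summands.

In the barycentric subdivision, let $W_c$ be the union of the open stars of the barycentres of colour $c$. It deforms onto the full subcomplex on these barycentres. A chain of one colour has at most $n+1$ members, so this subcomplex has dimension at most $n$.

Two stars meet only if their simplices are nested, so $\lambda$ is constant on each component of $W_c$. The star of the barycentre of $\tau$ lies in the original open star of every vertex of $\tau$. It therefore lies in $U_{\lambda(\tau)}$. ∎

**Lemma 13.** *Let $V$ be a real bundle of rank $N$ on a finite complex $A$ of dimension at most $n$, where $n\ge1$. If $V\otimes\mathbb C$ is trivial, then $A$ has a cover by $j=\lceil\sqrt{2n}\rceil$ open sets on which $V$ is trivial.*

*Proof.* A unitary trivialization exhibits $V$ as a family of Lagrangian subspaces $L=U\mathbb R^N\subset\mathbb C^N$. Thus $V$ is pulled back along a map $A\to U(N)/O(N)$. The dimension of $L\cap e^{i\theta}\mathbb R^N$ is the multiplicity of $e^{2i\theta}$ as an eigenvalue of $UU^\top$.

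The Lagrangians with $\dim(L\cap\mathbb R^N)=a$ form a submanifold of codimension $a(a+1)/2$ [20]. Since $j(j+1)/2>n$, a homotopy makes the multiplicity of the eigenvalue $1$ smaller than $j$ everywhere. By compactness, some arc around $1$ contains fewer than $j$ eigenvalues at every point of $A$.

Choose distinct points $e^{2i\theta_1},\dots,e^{2i\theta_j}$ in this arc. The $j$ open sets where $L\cap e^{i\theta_b}\mathbb R^N=0$ cover $A$. On each of them, projection to $\mathbb C^N/e^{i\theta_b}\mathbb R^N$ trivializes $V$. ∎

Let $K_d(N)$ be the least number of open sets that cover $B_N$ and on which the real bundle $E$ is trivial.

**Lemma 14.** *For fixed $d$, we have $K_d(N)=o(N)$. Moreover, $K_2(N)\le\lceil\sqrt{2N}\rceil$.*

*Proof.* Sorting gives $K_1(N)=1$, so let $d\ge2$. By (A), we may replace $B_N$ by a finite simplicial complex $Z$ of dimension $D=(d-1)(N-1)$.

Fix $n\ge2$, let $N\ge n$, and put $q=\prod_{p\le n}p^d$. Consider $x=[E\otimes\mathbb C]-N$ in reduced complex K-theory. By (B), we can write $x=x'+x''$, where both summands are integer multiples of $x$, $qx'=0$, and the order of $x''$ has only prime factors above $n$.

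We claim that $x''$ vanishes on every finite complex $A\to Z$ of dimension at most $n$. Let $p>n$ be prime. Choose a positive integer $a$ that is coprime to $N!$ and is a primitive root modulo $p$. The permutations $\sigma$ and $\sigma^a$ have the same fixed points. Therefore the Adams operation $\Psi^a$ fixes the permutation representation, and $\Psi^ax=x$.

On the layer of degree $2i$ of the skeletal filtration, $\Psi^a$ acts by $a^i$. Hence
$$\prod_{1\le i\le n/2}(1-a^i)\,x|_A=\prod_{1\le i\le n/2}(\Psi^a-a^i)\,x|_A=0 .$$
Since $n/2<p-1$, the integer on the left is prime to $p$. So the order of $x|_A$ has no prime factor above $n$, and the claim follows.

Represent $x'$ by a $q$-torsion bundle. It is stably trivial on the members of a cover by $f_q(D)$ sets. Lemma 12 turns this into a cover by at most $f_q(D)+D/(n+1)$ sets of homotopy dimension at most $n$. On each of them, both $x'$ and $x''$ vanish. There $E\otimes\mathbb C$ is stably trivial, and hence trivial because $n\le2N$. Lemma 13 now gives
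$$K_d(N)\le\lceil\sqrt{2n}\rceil\Big(f_q(D)+\frac D{n+1}\Big).$$
The number $q$ does not depend on $N$. By Lemma 11,
$$\limsup_{N\to\infty}\frac{K_d(N)}N\le\frac{(d-1)\lceil\sqrt{2n}\rceil}{n+1},$$
and the right side tends to zero as $n\to\infty$.

For $d=2$, regard the particles as complex numbers. Their Vandermonde matrix trivializes $E\otimes\mathbb C$, so Lemma 13 applies directly with $n=N-1$. ∎

### 4.4 From frames to determinants

**Theorem 3.** *Fix $d$, and let $K=K_d(N)=o(N)$.*

1. *Every continuous antisymmetric $\psi$ on $(\mathbb R^d)^N$ equals $\sum_{k=1}^K\det\Phi_k$ for continuous equivariant matrices $\Phi_k$. They can be chosen real if $\psi$ is real.*
2. *There are fixed real determinants $\eta_1,\dots,\eta_K$ whose common zeros are exactly the collisions. The sums $\sum_kg_k\eta_k$ with continuous symmetric $g_k$ approximate every continuous antisymmetric function uniformly on compact sets.*

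*Proof.* Let $U_1,\dots,U_K$ be the cover of Lemma 14. Over $U_k$, an orthonormal frame of $E$ is a continuous equivariant matrix $O_k(X)\in O(N)$. Choose a partition of unity $\theta_k$ on $B_N$ with supports in $U_k$.

For the first statement, put $v_k=\theta_k\psi\det O_k$ over $U_k$, and $v_k=0$ elsewhere. This function is symmetric and continuous on $F_N$. It is also continuous at collisions, since $|v_k|\le|\psi|$ and $\psi$ vanishes there. Where $v_k\ne0$, define
$$\Phi_k=|v_k|^{1/N}\,O_k\operatorname{diag}\big(v_k/|v_k|,1,\dots,1\big),$$
and set $\Phi_k=0$ elsewhere. This matrix is equivariant. It is continuous because its entries are bounded by $|v_k|^{1/N}$. Then
$$\begin{aligned}
\sum_k\det\Phi_k&=\sum_kv_k\det O_k&&\text{Definition of }\Phi_k\\
&=\sum_k\theta_k\psi&&(\det O_k)^2=1\\
&=\psi&&\text{Partition of unity,}
\end{aligned}$$
and both sides vanish at collisions.

For the second statement, let $\delta(X)=\min_{i\ne j}\|x_i-x_j\|$. Extend $\delta\theta_kO_k$ by zero to a continuous equivariant matrix, and let $\eta_k$ be its determinant. Then $|\eta_k|=(\delta\theta_k)^N$, so the common zeros are the collisions. With $g_k=\psi\eta_k/(\varepsilon+\sum_i\eta_i^2)$, we get
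$$\Big|\psi-\sum_kg_k\eta_k\Big|=\frac{\varepsilon|\psi|}{\varepsilon+\sum_i\eta_i^2}.$$
This decreases pointwise to zero as $\varepsilon\to0$. By Dini's theorem, the convergence is uniform on compact sets. ∎

## 5 Consequences for fermionic networks

Equivariant multilayer perceptrons approximate continuous equivariant maps uniformly on compact sets [3]. Applying this to the matrices $\Phi_k$ shows that *a FermiNet with such a backbone and $o(N)$ determinants is a universal approximator*. The number of determinants depends neither on the target nor on the accuracy.

The proof of Theorem 3 applies unchanged to functions on $\Omega^N$ for any $\Omega\subset\mathbb R^d$. It therefore covers spin and periodic boundary conditions, after embedding the one-particle space in a Euclidean space.

The table compares the number of terms needed for uniform universality.

| Layer | Earlier upper bound [4] | This paper |
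|---|---|---|
| Pair products, fixed $d\ge3$ | $dN+1$ | $\Omega(N)$ are necessary |
| Determinants, fixed $d\ge3$ | $dN+1$ | $o(N)$ suffice |
| Real determinants, $d=2$ | $2N+1$ | $\lceil\sqrt{2N}\rceil$ suffice |
| Pfaffians, fixed $d\ge3$ | $dN+1$ | $o(N)$ suffice, and $\lfloor\log_2N\rfloor-3$ are necessary |

Away from collisions, each term of Ye et al. is a symmetric function times a projected Vandermonde product. Theorem 1 shows that *no choice of projections or learned pair functions makes such a construction sublinear*. The orbitals of Theorem 3 depend on all particles, so the theorem makes no claim about ordinary one-particle orbitals.

## 6 Conclusion

We followed the negations caused by particle exchange through antisymmetric layers. They force linearly many pair products and an unbounded number of Pfaffians. Determinants can cancel these sign changes well enough that $o(N)$ of them represent every continuous antisymmetric function, which answers the question of Ye et al. We have not determined the exact order of growth. For $d\ge3$, our proof also gives no explicit orbitals and no bound on the size of the network that computes them.

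## References

[1] D. Peer, S. Stabinger, A. Rodríguez-Sánchez. Limitation of capsule networks. arXiv:1905.08744.

[2] D. Pfau, J. Spencer, A. Matthews, W. Foulkes. Ab initio solution of the many-electron Schrödinger equation with deep neural networks. *Phys. Rev. Research* 2, 2020.

[3] M. Hutter. On representing (anti)symmetric functions. arXiv:2007.15298.

[4] H. Ye, R. Li, Y. Gu, Y. Lu, D. He, L. Wang. $\widetilde O(N^2)$ representation of general continuous anti-symmetric function. arXiv:2402.15167.

[5] L. Fu. Fermi Sets: Universal and interpretable neural architectures for fermions. arXiv:2601.02508.

[6] G. Carleo, R. Rossi. A fixed universal determinant is variationally complete for continuum fermions. arXiv:2608.14476.

[7] J. Han, Y. Li, L. Lin, J. Lu, J. Zhang, L. Zhang. Universal approximation of symmetric and anti-symmetric functions. *Commun. Math. Sci.* 20, 2022.

[8] T. Pang, S. Yan, M. Lin. $O(N^2)$ universal antisymmetry in fermionic neural networks. arXiv:2205.13205.

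[9] Z. Chen, J. Lu. Exact and efficient representation of totally anti-symmetric functions. arXiv:2311.05064.

[10] N. Gao, S. Günnemann. Neural Pfaffians: Solving many many-electron Schrödinger equations. arXiv:2405.14762.

[11] N. Dym, H. Lawrence, J. Siegel. Equivariant frames and the impossibility of continuous canonicalization. *ICML*, 2024.

[12] A. Schwarz. The genus of a fiber space. *Amer. Math. Soc. Transl.* 55, 1966.

[13] Nguyen H. V. Hung. The mod 2 equivariant cohomology algebras of configuration spaces. *Pacific J. Math.* 143, 1990.

[14] F. Cohen, R. Cohen, N. Kuhn, J. Neisendorfer. Bundles over configuration spaces. *Pacific J. Math.* 104, 1983.

[15] E. Devinatz, M. Hopkins, J. Smith. Nilpotence and stable homotopy theory I. *Ann. of Math.* 128, 1988.

[16] A. Mathew. Examples of descent up to nilpotence. arXiv:1701.01528.

[17] J. Klein, E. B. Williams. Homotopical intersection theory I. *Geom. Topol.* 11, 2007. arXiv:math/0512479.

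[18] J. D. Christensen. Ideals in triangulated categories: phantoms, ghosts and skeleta. *Adv. Math.* 136, 1998.

[19] A. Mathew, N. Naumann, J. Noel. Nilpotence and descent in equivariant stable homotopy theory. *Adv. Math.* 305, 2017.

[20] V. Arnold. Characteristic class entering in quantization conditions. *Funct. Anal. Appl.* 1, 1967.

[21] W. Singhof. On the Lusternik–Schnirelmann category of Lie groups. *Math. Z.* 145, 1975.

[22] A. Adem, R. J. Milgram. *Cohomology of Finite Groups*. Springer, 2004.

[23] P. Blagojević, G. Ziegler. Convex equipartitions via equivariant obstruction theory. *Israel J. Math.* 200, 2014.
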